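\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\begin{center}
{\bf\large Context-free Grammars for

Additive Run Statistics of Permutations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Fu found a context-free grammar for the joint distribution of exterior peaks and proper double descents. Each of these statistics is a sum $\sum f(\ell)$ over the lengths $\ell$ of the descending runs. We show that a statistic of this form, with $f$ taking nonnegative integer values, has a grammar in finitely many variables if and only if $f$ is eventually quasi-linear. In that case Fu's rules suffice, once the variables are read as matrices. Otherwise the exponential generating function satisfies no algebraic differential equation in the variable marking the size. We obtain the same dichotomy for the number of permutations with all run lengths in a set $S$, according to whether $S$ is eventually periodic. The negative results come from an analogue of the P\'olya--Carlson theorem for nonlinear equations. Suppose that $\sum a_ns^n$ has integer coefficients and is a quotient of two series with coefficients $O(\exp(n^\tau))$, where $\tau<1$. We prove that if $\sum a_nt^n/n!$ is differentially algebraic, then $\sum a_ns^n$ is rational. In particular, a conjecture of Pak and Yeliussizov holds for integer sequences of growth $O(\exp(n^\tau))$ with $\tau<1$.

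\section{Introduction}

Our aim is to determine how far a grammar of Fu \cite{Fu} can be extended among the permutation statistics that are additive over runs. Let $\pi=\pi_1\cdots\pi_n$ be a permutation on $[n]=\{1,\ldots,n\}$, and put $\pi_0=0$. An {\it exterior peak} is an index $1\le i<n$ with $\pi_{i-1}<\pi_i>\pi_{i+1}$. A {\it proper double descent} is an index $3\le i\le n$ with $\pi_{i-2}>\pi_{i-1}>\pi_i$.

\begin{thm}[Fu \cite{Fu}]\label{thm-fu}
Let $D$ be the formal derivative of the grammar
\begin{equation}\label{G}
G\colon x\rightarrow xy,\quad y\rightarrow xz,\quad z\rightarrow zw,\quad w\rightarrow xz.
\end{equation}
Then $D^n(z)=\sum_\pi x^iy^jz^{i+1}w^{n-2i-j}$, where $\pi$ ranges over the permutations on $[n]$, and $i$ and $j$ count the exterior peaks and the proper double descents of $\pi$.
\end{thm}

From this grammar Fu recovered formulas of Gessel, of Elizalde and Noy, of Barry and Basset, and of Carlitz and Scoville. Fu and Li \cite{FuLi} refined it by separating peaks of pattern $132$ from peaks of pattern $231$.

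By a {\it run} we mean a maximal decreasing block of consecutive entries of $\pi_1\cdots\pi_n$. A run of length $\ell\ge2$ accounts for one exterior peak and $\ell-2$ proper double descents. This suggests giving an arbitrary weight $w_\ell$ to a run of length $\ell$. Define
\begin{equation}\label{R}
R_n=\sum_{\pi}w_{\ell_1}w_{\ell_2}\cdots,\qquad
R(t)=\sum_{n\ge0}R_n\frac{t^n}{n!},\qquad
W(s)=1+\sum_{\ell\ge1}w_\ell s^\ell,
\end{equation}
where $\pi$ ranges over the permutations on $[n]$ and $\ell_1,\ell_2,\ldots$ are its run lengths. The following formula is known as the run theorem. It is usually stated for increasing runs, which is equivalent by complementation.

\begin{thm}[Gessel \cite{Gessel}, see also \cite{Zhuang}]\label{thm-run}
If $1/W(s)=\sum_{n\ge0}a_ns^n$, then
\[
R(t)=\Bigl(\sum_{n\ge0}a_n\frac{t^n}{n!}\Bigr)^{-1}.
\]
\end{thm}

Zhuang \cite{Zhuang} applied the run theorem with matrix weights to many statistics. For runs taken in both directions, Alekseyev \cite{Alekseyev} gave differential equations when the lengths are bounded, and Fewster and Siemssen \cite{FS} gave recurrences with one variable for each length. We ask for which weights a finite grammar exists at all.

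Grammars were introduced into enumeration by Chen \cite{Chen}. Let $K$ be a field of characteristic zero. A {\it context-free grammar} assigns to each of finitely many variables a Laurent polynomial over $K$ in these variables, and its {\it formal derivative} $D$ is the derivation extending this assignment. A sequence $(R_n)$ in $K$ is {\it generated} by the grammar if there are a Laurent polynomial $v$ and values in $K$ for the variables at which $D^n(v)$ equals $R_n$ for all $n\ge0$. A variable that has a negative exponent in $v$ or in a rule must receive a nonzero value.

A series $E\in K[[t]]$ is {\it D-algebraic} if $P(t,E,E',\ldots,E^{(r)})=0$ for some nonzero polynomial $P$ over $K$. This property is unaffected by enlarging $K$, and it is preserved by sums, products and reciprocals. A function $f$ on the positive integers is {\it eventually quasi-linear} if, for some $m\ge1$, it agrees for large arguments with a polynomial of degree at most one on each residue class modulo $m$.

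\begin{thm}\label{thm-stat}
Let $f_1,\ldots,f_k$ be any functions from the positive integers to the nonnegative integers. Let $w_\ell=q_1^{f_1(\ell)}\cdots q_k^{f_k(\ell)}$ and $K=\CC(q_1,\ldots,q_k)$, where the $q_i$ are indeterminates. The following are equivalent:
\begin{itemize}
\item[\rm(i)] every $f_i$ is eventually quasi-linear;
\item[\rm(ii)] $(R_n)$ is generated by a context-free grammar;
\item[\rm(iii)] $R(t)$ is D-algebraic.
\end{itemize}
\end{thm}

Thus no grammar counts permutations by the number of runs of prime length, however many auxiliary variables it uses. The obstruction persists when there is no marking variable.

\begin{thm}\label{thm-set}
Let the weights be integers with $w_\ell=O(\exp(\ell^\tau))$ for some $0<\tau<1$, and let $K=\CC$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $W(s)$ is rational;
\item[\rm(ii)] $(R_n)$ is generated by a context-free grammar;
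\item[\rm(iii)] $R(t)$ is D-algebraic.
\end{itemize}
In particular, the permutations with all run lengths in a set $S$ have a D-algebraic exponential generating function if and only if $S$ is eventually periodic.
\end{thm}

The set $S=\{1,2\}$ gives the permutations without proper double descents. In both theorems, whenever a grammar exists, it can be taken to be a matrix form of \eqref{G}. The main work lies in the implications (iii)$\Rightarrow$(i), which we deduce from a general statement about power series.

\begin{thm}\label{thm-rat}
Let $A(s)=\sum a_ns^n$ have integer coefficients. Suppose that $A(s)$ is a quotient of two complex power series whose $n$th coefficients are $O(\exp(n^\tau))$, where $0<\tau<1$. If $\sum a_nt^n/n!$ is D-algebraic, then $A(s)$ is rational.
\end{thm}

For linear differential equations, that is, for D-finite series, this follows from the classical work of Carlson \cite{Carlson} and P\'olya \cite{Polya}. Further rationality theorems for D-finite series were obtained by Bell and Chen \cite{BellChen} and by Bell, Nguyen and Zannier \cite{BNZ}. The classical argument transfers the equation to $A(s)$ and uses the finiteness of the set of singularities. Neither step is available for a nonlinear equation. General results on D-algebraic series restrict the denominators of the coefficients \cite{Hurwitz,SS,KR} or exclude large gaps \cite{LR}. In Theorem \ref{thm-rat} the denominators are no worse than those of $e^t$, and there need not be any gaps.

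Pak and Yeliussizov \cite[Open Problem 2.4]{Pak} conjectured that if the ordinary and the exponential generating function of a sequence are both D-algebraic, then both are D-finite. Bostan, Di Vizio and Raschel \cite{BDR} verified this for families related to the Bell and Bernoulli numbers, using difference equations. Theorem \ref{thm-rat} proves it for every integer sequence with $a_n=O(\exp(n^\tau))$, $\tau<1$, and needs no assumption on the ordinary generating function. For instance, if $p(n)$ is the number of partitions of $n$, then neither of the series
\[
\sum_{n\ge0}p(n)\frac{t^n}{n!},\qquad \sum_{n\ge0}\frac{t^{n^2}}{(n^2)!}
\]
is D-algebraic, although $\sum p(n)s^n$ and $\sum s^{n^2}$ are.

Section \ref{sec-label} contains the matrix grammar and its labeling. In Section \ref{sec-bound} we bound from below the leading coefficient of a linear differential expression in $A(s)$. Section \ref{sec-gf} derives Theorem \ref{thm-rat} from this bound, and then Theorems \ref{thm-set} and \ref{thm-stat}.

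\section{A Grammatical Labeling of Runs}\label{sec-label}

Here we construct a grammar for every rational series $W(s)$. For $m\ge1$, let $X=(x_1,\ldots,x_m)$ be a row, $Y=(y_{ij})$ an $m\times m$ matrix and $Z=(z_1,\ldots,z_m)^T$ a column, all consisting of commuting variables. With one more variable $w$, consider the grammar
\begin{equation}\label{Gm}
G_m\colon X\rightarrow XY,\quad Y\rightarrow ZX,\quad Z\rightarrow Zw,\quad w\rightarrow XZ,
\end{equation}
where each rule is read entry by entry. For $m=1$ this is \eqref{G}, and the next theorem becomes Theorem \ref{thm-fu}.

\begin{thm}\label{thm-matrix}
Let $D$ be the formal derivative of $G_m$. Let $R_n$ be given by \eqref{R} with $w_1=w$ and $w_\ell=XY^{\ell-2}Z$ for $\ell\ge2$. Then $D^n(z_1)=z_1R_n$ for $n\ge0$.
\end{thm}

For example,
\[
D^4(z_1)=z_1\bigl(w^4+11w^2XZ+6wXYZ+5(XZ)^2+XY^2Z\bigr).
\]

We place the labels as Fu does. A run of length one is labeled $w$. The entries of a longer run are labeled $X,Z,Y,\ldots,Y$, and its weight is the product of these labels with $Z$ moved to the end. The end of the permutation carries the label $z_1$. Thus $2754163$ is labeled
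\[
\begin{array}{cccccccc}
2&7&5&4&1&6&3&\\
w&X&Z&Y&Y&X&Z&z_1
\end{array}
\]
and has weight $z_1w(XY^2Z)(XZ)$.

\begin{proof}[Proof of Theorem \ref{thm-matrix}]
The case $n=0$ is clear. By induction, it is enough to show that $D$ sends the weight of a permutation on $[n]$ to the total weight of the permutations obtained from it by inserting $n+1$. We classify the insertions by the label that follows $n+1$.

\noindent Case 1: the label is $X$. A run of length $\ell$ becomes a run of length $\ell+1$, of weight $(XY)Y^{\ell-2}Z$. This is the rule $X\rightarrow XY$.

\noindent Case 2: the label is the $j$th $Y$ in a run of length $\ell$. The run is replaced by runs of lengths $j+1$ and $\ell-j$. Their weights have product $XY^{j-1}(ZX)Y^{\ell-2-j}Z$, so the rule $Y\rightarrow ZX$ has been applied to the $j$th factor $Y$.

\noindent Case 3: the label is $Z$ or the final $z_1$. One run of length one is added, and the other run lengths are unchanged. This is the rule $Z\rightarrow Zw$.

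\noindent Case 4: the label is $w$. A run of length one becomes a run of length two, in accordance with $w\rightarrow XZ$.

Each label is used exactly once, so the assertion follows from the product rule.
\end{proof}

\begin{cor}\label{cor-grammar}
If $W(s)\in K(s)$, then $(R_n)$ is generated by $G_m$ for some $m$.
\end{cor}

\begin{proof}
There are $m\ge1$ and $c_1,\ldots,c_m\in K$ with $w_{\ell+m}=c_1w_\ell+\cdots+c_mw_{\ell+m-1}$ for all $\ell\ge2$. Let $e_1,\ldots,e_m$ be the unit columns. Take $w=w_1$, $X=(w_2,\ldots,w_{m+1})$ and $Z=e_1$, and let $Y$ have columns $e_2,\ldots,e_m,(c_1,\ldots,c_m)^T$. Then $z_1=1$ and $XY^{\ell-2}=(w_\ell,\ldots,w_{\ell+m-1})$, so Theorem \ref{thm-matrix} applies.
\end{proof}

For example, $G_2$ counts exterior peaks by $q_1$ and triple descents $\pi_{i-3}>\pi_{i-2}>\pi_{i-1}>\pi_i$ by $q_2$ when
\[
w=1,\qquad X=(q_1,q_1),\qquad Y=\begin{pmatrix}0&0\\1&q_2\end{pmatrix},\qquad Z=\begin{pmatrix}1\\0\end{pmatrix}.
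\]

The passage from grammars to differential equations is standard.

\begin{lem}\label{lem-ade}
If $(R_n)$ is generated by a grammar in $m$ variables, then $R(t)$ and its derivatives generate a field of transcendence degree at most $m$ over $K$. In particular, $R(t)$ is D-algebraic.
\end{lem}

\begin{proof}
Let $\Lambda$ be the $K$-algebra generated by the variables and the inverses of those with nonzero values, and let $\phi\colon\Lambda\to K$ be the evaluation. Then $D(\Lambda)\subseteq\Lambda$. By the Leibniz rule, $v\mapsto\sum\phi(D^n(v))t^n/n!$ is a homomorphism that turns $D$ into $d/dt$. Its image contains $R(t)$ and all its derivatives, and has transcendence degree at most $m$.
\end{proof}

\section{A Lower Bound for Leading Coefficients}\label{sec-bound}

Throughout this section, $A(s)=\sum a_ns^n$ has integer coefficients and positive radius of convergence, and the entire function $E(t)=\sum a_nt^n/n!$ is assumed to be D-algebraic. Write $\partial=d/dt$, $\theta=t\partial$ and $\theta_s=s\,d/ds$. The {\it order} of a series is the least exponent occurring in it. For integers $\alpha_{ij}$, put
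\begin{equation}\label{F}
F(s)=\sum_{0\le i<I}\ \sum_{0\le j<J}\alpha_{ij}s^j\theta_s^iA(s)=\sum_{m\ge0}b_ms^m.
\end{equation}

\begin{thm}\label{thm-bound}
Let $0<\sigma<1$, and let $n$ be sufficiently large in terms of $A$ and $\sigma$. Suppose that $I,J\le n^\sigma$ and $|\alpha_{ij}|\le\exp(n^\sigma)$. If $F(s)$ has order exactly $n$, then
\[
|b_n|>\exp(n^\sigma).
\]
\end{thm}

This bound will play the part that Shidlovsky's lemma plays for linear equations. We shall show that many primes just below $n$ divide $b_n$. The reason is that the series $E^{(p)}$, for primes $p$, all satisfy one linear equation modulo $p$. Using the linear part of an algebraic differential equation goes back to Hurwitz \cite{Hurwitz}; see \cite{PA} for a recent analytic application to permutation classes.

Let $\cA$ be the ring of operators $\sum_{k\ge0}t^kT_k(\theta)$ with $T_k\in\QQ[\theta]$. It acts on $\QQ[[t]]$, and products are computed from $\theta t=t(\theta+1)$. Each $t^k\cA$ is a two-sided ideal, and $\cA/t\cA=\QQ[\theta]$ is commutative. A rational number is {\it $p$-integral} if its denominator is prime to $p$. A series vanishes modulo $(p,t^\mu)$ if its coefficients below $t^\mu$ are $p$-integral and congruent to zero modulo $p$.

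\begin{lem}\label{lem-L}
There are an operator $L=\sum_{k\ge0}t^kQ_k(\theta)\in\cA$ with $Q_0$ monic, and positive integers $r$ and $c$, such that:
\begin{itemize}
\item[\rm(a)] each $Q_k$ has degree at most $r$ and coefficients of absolute value at most $c$, and $(k+c)!\,Q_k\in\ZZ[\theta]$;
\item[\rm(b)] $LE^{(p)}\equiv0\pmod{p,\,t^{p-c}}$ for every prime $p>c$.
\end{itemize}
\end{lem}

\begin{proof}
For some $r\ge1$ there is a nonzero $P\in\ZZ[t,u_0,\ldots,u_r]$ with
\begin{equation}\label{ADE}
P(t,E,\theta E,\ldots,\theta^rE)=0.
\end{equation}
Choose $P$ of least total degree in the $u_i$. Then the series
\begin{equation}\label{gi}
g_i=\frac{\partial P}{\partial u_i}(t,E,\theta E,\ldots,\theta^rE)
\end{equation}
are not all zero. Let $\kappa$ be the least of their orders.

Let $\cH$ be the ring of series $\sum h_nt^n/n!$ with $h_n\in\ZZ$. It is stable under $\partial$, and it contains $t$, $E$ and the $g_i$. By the Leibniz rule, $\partial^p$ induces a derivation of $\cH/p\cH$. Moreover $\partial^p(t)=0$ and $\partial^p\theta=\theta\partial^p+p\partial^p$. Applying $\partial^p$ to \eqref{ADE} therefore gives
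\begin{equation}\label{linear}
\sum_ig_i\,\theta^iE^{(p)}\in p\cH.
\end{equation}

Write $\sum_ig_i\theta^i=(\gamma/\kappa!)\,t^\kappa L$, where the nonzero integer $\gamma$ is chosen to make $Q_0$ monic. The coefficients of $Q_k$ are the numbers $(\kappa!/\gamma)[t^{k+\kappa}]g_i$. They are bounded because the $g_i$ are entire. Their denominators divide $|\gamma|(k+\kappa)!$, and hence divide $(k+\kappa+|\gamma|)!$. So (a) holds for a large enough $c\ge\kappa+|\gamma|$. If $j<p-c$, then $p$ does not divide $\gamma\,(j+\kappa)!$, and (b) follows from \eqref{linear}.
\end{proof}

Let $d=\deg Q_0$, where $d=0$ is allowed. Every $T\in\cA$ can be written uniquely as
\begin{equation}\label{division}
T=UL+\sum_{0\le i<d}\xi_i(t)\theta^i,\qquad U\in\cA,\quad \xi_i\in\QQ[[t]].
\end{equation}
Indeed, comparing the terms in $t^k$, we see that $U_k$ and $\sum_i([t^k]\xi_i)\theta^i$ must be the quotient and the remainder of
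\[
T_k(\theta)-\sum_{j=1}^kU_{k-j}(\theta+j)Q_j(\theta)
\]
on division by $Q_0$. As $Q_0$ is monic, if $T$ and $L$ are $p$-integral below $t^\mu$, then so are $U$ and the $\xi_i$. Put $\rho(T)=(\xi_0,\ldots,\xi_{d-1})$. The map $\rho$ is left $\QQ[[t]]$-linear, with kernel $\cA L$. We need to control the size of these remainders.

\begin{lem}\label{lem-height}
Write $\rho(\theta^m)=\sum_j\rho_{m,j}t^j$ with $\rho_{m,j}\in\QQ^d$, and put $h=m+(r+1)j$. There is a positive integer $C$, independent of $m$ and $j$, such that $(Ch)!\,\rho_{m,j}\in\ZZ^d$ and the entries of $\rho_{m,j}$ have absolute value at most $(h+2)^{Ch}$.
\end{lem}

\begin{proof}
Choose $C\ge c+1$ with $2^{C-4}\ge(r+1)c$, and use induction on $h$. For $m<d$ the entries are $0$ or $1$. Let $m\ge d$, and write $Q_k=\sum_lQ_{k,l}\theta^l$. The operator
\[
\theta^{m-d}L=\sum_kt^k(\theta+k)^{m-d}Q_k(\theta)
\]
lies in the kernel of $\rho$. Taking the coefficient of $t^j$ in its image, we get
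\begin{equation}\label{rec}
\sum_{k=0}^j\ \sum_{i=0}^{m-d}\ \sum_{l=0}^r\binom{m-d}{i}k^i\,Q_{k,l}\,\rho_{m-d-i+l,\,j-k}=0.
\end{equation}
The term with $(k,i,l)=(0,0,d)$ is $\rho_{m,j}$. Every other nonzero term has $k=i=0$ and $l<d$, or has $k\ge1$. In such a term the parameter $h$ is lowered by
\[
\eta=d+i-l+(r+1)k\ \ge\ \max(1,i+k).
\]
By induction, the denominators in this term divide $(k+c)!\,(Ch-C\eta)!$. This number divides $(Ch)!$, since $k+c\le C\eta$. Also $\binom{m-d}{i}k^i\le(h+2)^{2\eta}$, so the entries of the term are bounded by
\[
c\,(h+2)^{2\eta+C(h-\eta)}\le c\,(h+2)^{Ch+2-C}.
\]
There are at most $(r+1)(h+2)^2$ terms in \eqref{rec}, and the bound follows from the choice of $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bound}]
All estimates are for $n\to\infty$, uniformly in $I$, $J$ and the $\alpha_{ij}$. Define
\[
T=t^J\sum_{i,j}\alpha_{ij}\partial^{J-j}\theta^i
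=\sum_{i,j}\alpha_{ij}\,t^j\,\theta(\theta-1)\cdots(\theta-J+j+1)\,\theta^i\ \in\cA.
\]
For a prime $p$, the series $TE^{(p)}$ has no terms below $t^J$, and for $J\le e<p$,
\begin{equation}\label{TE}
[t^e]\,TE^{(p)}=\frac1{(e-J)!}\sum_{i,j}\alpha_{ij}(e-j)^ia_{e+p-j}
\equiv\frac{b_{e+p}}{(e-J)!}\pmod p.
\end{equation}

\smallskip
\noindent{\it Step 1: an operator $N$ such that $NT$ is nearly a multiple of $L$.}
Let $v_i=\rho(\theta^iT)$ for $0\le i\le d$. The operator $\theta^iT$ is an integer combination of monomials $t^j\theta^m$ with $m\le d+I+J$. The absolute values of its coefficients have sum at most
\[
IJ\,J^dJ!\exp(n^\sigma)=\exp(O(n^\sigma\log n)).
\]
Let $n^\sigma\le M\le n$. By Lemma \ref{lem-height}, the coefficients of $t^j$ with $j\le M$ in the entries of the $v_i$ are bounded by $\exp(O(M\log n))$, and they have a common denominator with the same bound. Since $d$ is fixed, both statements also hold for the minors of the matrix with rows $v_0,\ldots,v_d$.

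For $1\le k\le d$, let $\nu_k$ be the least order of a $k\times k$ minor of the matrix with rows $v_0,\ldots,v_{k-1}$, where the zero series has order $\infty$. Put $\nu_0=0$ and $\nu_{d+1}=\infty$, and let
\[
M_k=n(\log n)^{2k-2d-4},\qquad 0\le k\le d+1.
\]
There is an index $0\le k\le d$ with $\nu_k\le M_k$ and $\nu_{k+1}>M_{k+1}$. Fix it, and put $\nu=\nu_k$ and $\mu=\lfloor M_{k+1}\rfloor$. Then
\begin{equation}\label{scales}
\nu+J=o(\mu),\qquad M_k\log n=o(\mu),\qquad \mu=o(n).
\end{equation}

Choose $k$ columns in which the minor of $v_0,\ldots,v_{k-1}$ has order $\nu$. For $0\le i\le k$, let $\Delta_i$ be $(-1)^i$ times the minor in these columns of the rows $v_0,\ldots,v_k$ with $v_i$ omitted. If $k=0$, take $\Delta_0=1$. Up to sign, each entry of $\sum_i\Delta_iv_i$ is a $(k+1)\times(k+1)$ minor of $v_0,\ldots,v_k$ or a determinant with a repeated column. Hence $N=\sum_{i=0}^k\Delta_i\theta^i$ satisfies
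\begin{equation}\label{NT}
\rho(NT)\equiv0\pmod{t^\mu}.
\end{equation}
Since $\Delta_k$ has order $\nu$, we may write
\begin{equation}\label{N}
N=t^\lambda\bigl(\chi(\theta)+tN_1\bigr),
\end{equation}
where $\lambda\le\nu$, $N_1\in\cA$, and $\chi$ is a nonzero polynomial of degree at most $k$. By the bounds above with $M=M_k$, and by \eqref{scales}, the numerator of $\chi(n)$ has absolute value at most $\exp(o(\mu))$.

\smallskip
\noindent{\it Step 2: $\chi(n)\ne0$.}
Consider the left $\cA$-module $\cV=\cA/(\cA L+t^{\nu+1}\cA)$, which $\rho$ identifies with $(\QQ[t]/(t^{\nu+1}))^d$. For every $T'\in\cA$,
\[
Q_0(\theta-j)\,t^jT'=t^jQ_0(\theta)T'\equiv t^jT'L\pmod{t^{j+1}\cA}.
\]
Thus $Q_0(\theta-j)$ annihilates $t^j\cV/t^{j+1}\cV$. The eigenvalues of $\theta$ on $\cV$ therefore have absolute value at most $\nu+O(1)<n$. It follows that $\theta-n$ is invertible on every subquotient of $\cV$.

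Let $\cU$ be the submodule of $\cV$ generated by $T$. Then $t\cU$ is also a submodule, and $\cU/t\cU$ is spanned over $\QQ$ by $T,\theta T,\theta^2T,\ldots$. As $\mu-\lambda>\nu$, equations \eqref{NT} and \eqref{N} give $\chi(\theta)T\in t\cU$.

Suppose that $\chi(\theta)=(\theta-n)\chi_1(\theta)$, so that $k\ge1$. Then $\chi_1(\theta)T\in t\cU$, and $\dim\cU/t\cU\le k-1$. Since $t$ is nilpotent on $\cU$, the $\QQ[t]$-module $\cU$ is generated by $k-1$ elements. It contains $v_0,\ldots,v_{k-1}$, so all $k\times k$ minors of these rows vanish modulo $t^{\nu+1}$. This contradicts the definition of $\nu$.

\smallskip
\noindent{\it Step 3: divisibility.}
Let $p$ be a prime with
\begin{equation}\label{primes}
J\le n-p<\mu-\nu,
\end{equation}
and put $e=n-p$. By \eqref{scales} we have $p>\mu+c$. So $L$ and $E^{(p)}$ are $p$-integral below $t^\mu$. The same is then true of the $v_i$, of $N$, and of the quotient $U$ of $NT$ by $L$ in \eqref{division}. Now \eqref{NT} and Lemma \ref{lem-L}(b) give
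\[
N\bigl(TE^{(p)}\bigr)\equiv U\bigl(LE^{(p)}\bigr)\equiv0\pmod{p,\,t^\mu}.
\]
Since $F$ has order $n$, equation \eqref{TE} shows that $TE^{(p)}$ vanishes modulo $(p,t^e)$. We have $\lambda+e<\mu$, and the coefficient of $t^{\lambda+e}$ yields
\[
\chi(e)\,\frac{b_n}{(e-J)!}\equiv0\pmod p.
\]
But $\chi(e)\equiv\chi(n)\pmod p$. Hence $p$ divides the product of $b_n$ and the numerator of $\chi(n)$. This product is nonzero by Step 2.

The primes in \eqref{primes} are those of an interval below $n$ of length $(1+o(1))\mu$, and $\mu\ge n(\log n)^{-2d-3}$. The prime number theorem with the classical error term \cite[Theorem 6.9]{MV} gives $\sum_{p\le x}\log p=x+O(x(\log x)^{-a})$ for every fixed $a$. So the product of these primes is $\exp((1+o(1))\mu)$. Together with Step 1, this gives
\[
\log|b_n|\ge(1-o(1))\mu>n^\sigma.\qedhere
\]
\end{proof}

\section{The Generating Functions}\label{sec-gf}

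We now use the box principle to construct an expression \eqref{F} that is too small to satisfy Theorem \ref{thm-bound}, and so must vanish. The idea of obtaining a linear differential equation from the box principle and congruences modulo many primes is due to Perelli and Zannier \cite{PZ}, as is the device of counting one coefficient at a time. We also need the following form of the P\'olya--Carlson theorem.

\begin{thm}[P\'olya \cite{Polya}]\label{thm-polya}
Let $\Omega$ be a simply connected domain containing $0$ whose conformal radius at $0$ exceeds $1$. A power series with integer coefficients that extends to a meromorphic function on $\Omega$ with finitely many poles is rational.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm-rat}]
Write $A=B/W$ as in the hypothesis. After cancelling a power of $s$ and a constant, we may assume that $W(0)=1$. In particular, $A$ has positive radius of convergence.

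For $n\ge1$, let $\|g\|_n$ be the sum of the absolute values of the coefficients of $s^0,\ldots,s^n$ in a series $g$. This seminorm is submultiplicative, and $\|\theta_sg\|_n\le n\|g\|_n$. Put $\beta_n=\max(\|B\|_n,\|W\|_n)$, so that $\log\beta_n=O(n^\tau)$. The series $B_i=W^{i+1}\theta_s^iA$ satisfy $B_0=B$ and
\[
B_{i+1}=W\theta_sB_i-(i+1)B_i\,\theta_sW.
\]
Hence $\|B_i\|_n\le(i+1)!\,n^i\beta_n^{i+1}$, and $\|W^I\theta_s^iA\|_n\le(In\beta_n)^I$ for $i<I$.

Let $\delta=(1-\tau)/3$. For a large integer $n_0$, put
\[
I=\lceil n_0^\delta\rceil,\qquad J=\lceil2n_0^{1-\delta}\rceil,\qquad H=\lfloor\exp(n_0^{1-\delta})\rfloor.
\]
Suppose that $|\alpha_{ij}|\le H$ and that the series $F$ in \eqref{F} has finite order $m$. As $W(0)=1$, the series $F$ and $W^IF$ have the same leading coefficient. With $n=\max(m,n_0)$, we obtain
\begin{equation}\label{upper}
|b_m|\le\|W^IF\|_n\le IJH(In\beta_n)^I\le H\exp\bigl(O(n^{1-2\delta})\bigr),
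\end{equation}
where the implied constant does not depend on $n_0$. In particular, $|b_m|\le H^2$ if $m<n_0$.

Consider the $(H+1)^{IJ}$ integer arrays with $0\le\alpha_{ij}\le H$. Let $m<n_0$. If two arrays give the same $b_0,\ldots,b_{m-1}$, then their values of $b_m$ differ by at most $H^2$, by \eqref{upper} applied to their difference. So the number of possible integer vectors $(b_0,\ldots,b_{n_0-1})$ is at most
\[
(H^2+1)^{n_0}<(H+1)^{2n_0}\le(H+1)^{IJ}.
\]
Two arrays therefore give the same vector. Their difference is a nonzero array with $|\alpha_{ij}|\le H$ for which $F$ has order at least $n_0$.

Suppose that this $F$ has finite order $n$, and put $\sigma=1-\delta/2$. For large $n_0$ we have $I,J\le n^\sigma$ and $H\le\exp(n^\sigma)$, while \eqref{upper} gives $|b_n|\le\exp(n^\sigma)$. This contradicts Theorem \ref{thm-bound}. Hence $F=0$, which is a nontrivial linear differential equation for $A$ with polynomial coefficients.

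The function $A$ is meromorphic in the unit disc, and the equation has finitely many singular points. So $A$ has finitely many poles in the disc, and it continues analytically to a small disc centered at a nonsingular point of the unit circle. The union of the two discs has conformal radius greater than $1$. By Theorem \ref{thm-polya}, $A$ is rational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-set}]
Corollary \ref{cor-grammar} and Lemma \ref{lem-ade} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii). The series $1/W(s)=\sum a_ns^n$ has integer coefficients, and $\sum a_nt^n/n!=1/R(t)$ by Theorem \ref{thm-run}. This series is D-algebraic, so Theorem \ref{thm-rat} shows that $1/W(s)$ is rational.

For the last assertion, let $w_\ell$ be $1$ for $\ell\in S$ and $0$ otherwise. A sequence of zeros and ones satisfies a linear recurrence with constant coefficients exactly when it is eventually periodic.
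\end{proof}

Theorem \ref{thm-stat} imposes no growth condition on the $f_i$, so we must extract one from the differential equation. Part (b) of the next lemma does this by the recurrence of Hurwitz \cite{Hurwitz}; compare the $p$-adic bounds in \cite{SS}.

\begin{lem}\label{lem-degree}
{\rm(a)} If $E\in\QQ[q_1,\ldots,q_k][[t]]$ is D-algebraic, then it remains so after setting $q_i=1$.

\noindent{\rm(b)} If $E=\sum e_nt^n\in\QQ[q][[t]]$ is D-algebraic, then $\deg e_n\le C(n+1)$ for some constant $C$.
\end{lem}

\begin{proof}
For (a), take an equation whose coefficients are polynomials in $q_1,\ldots,q_k$, and divide it by the highest possible power of $q_i-1$. It stays nontrivial at $q_i=1$.

For (b), choose $P$ of least degree as in \eqref{ADE}, now with coefficients in $\QQ[q]$. Define $g_i$ by \eqref{gi}, let $\kappa$ be the least of their orders, and put $Q(n)=\sum_i([t^\kappa]g_i)\,n^i$. This is a nonzero element of $\QQ[q]$ for all but finitely many $n$. Let $E_n=\sum_{j<n}e_jt^j$. By Taylor's formula,
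\[
P(t,E_n,\ldots,\theta^rE_n)\equiv-\sum_ig_i\,\theta^i(E-E_n)\pmod{t^{2n}}.
\]
Let $n\ge\kappa+2$ and compare the coefficients of $t^{n+\kappa}$. We find that $Q(n)e_n$ is a linear combination of products $e_{n_1}e_{n_2}\cdots$ with boundedly many factors, where $n_i<n$ and $\sum n_i\le n+\kappa$. The coefficients of this combination have bounded degree in $q$.

In each term, the coefficient and the factors with $n_i\le\kappa+1$ contribute at most a constant $c$ to the degree. The remaining factors satisfy
\[
\sum(n_i-\kappa-1)\le n-\kappa-2.
\]
This is clear if there is at most one such factor, and otherwise it follows from $\sum n_i\le n+\kappa$. Induction now gives $\deg e_n\le C(n-\kappa-1)$ for all $n\ge\kappa+2$, provided that $C\ge c$ is large enough to cover the finitely many $n$ with $Q(n)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-stat}]
If (i) holds, then for some $m$ the weights $w_\ell$ eventually form a geometric progression on each residue class modulo $m$. So $W(s)$ is rational, and (ii) follows from Corollary \ref{cor-grammar}. Lemma \ref{lem-ade} gives (ii)$\Rightarrow$(iii).

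Assume (iii). By Lemma \ref{lem-degree}(a), we may set all but one of the $q_i$ equal to $1$ and suppose that $w_\ell=q^{f(\ell)}$. Write $1/W(s)=\sum a_n(q)s^n$. By Theorem \ref{thm-run}, the series $E=\sum a_n(q)t^n/n!$ is D-algebraic. Since $a_0=1$, Lemma \ref{lem-degree}(b) gives $\deg a_n\le Cn$ for some $C$. This bound is preserved by taking the reciprocal series, and therefore
\begin{equation}\label{flinear}
0\le f(\ell)\le C\ell.
\end{equation}

At $q=1$ we have $1/W(s)=1-s$ and $E=1-t$. Thus $(E-1+t)/(q-1)$ is a D-algebraic element of $\QQ[q][[t]]$. Its value at $q=1$, namely $\sum a_n'(1)t^n/n!$, is D-algebraic by Lemma \ref{lem-degree}(a). On the other hand,
\[
\sum_{n\ge0}a_n'(1)s^n=-(1-s)^2\sum_{\ell\ge1}f(\ell)s^\ell.
\]
By \eqref{flinear} the coefficients here are integers of size $O(n)$. Theorem \ref{thm-rat} shows that $\sum f(\ell)s^\ell$ is rational.

By Fatou's lemma on rational series with integer coefficients, its denominator in lowest terms can be taken in $1+s\ZZ[s]$. By \eqref{flinear}, the reciprocals of the poles are then algebraic integers with all conjugates in the closed unit disc. They are roots of unity by Kronecker's theorem. So $f$ is eventually a polynomial on each residue class modulo some $m$, and \eqref{flinear} forces these polynomials to have degree at most one.
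\end{proof}

We close with two remarks on the limits of these results. First, no fixed number of variables suffices in Theorem \ref{thm-set}. For $S=\{1,\ldots,m-1\}$ with $m\ge2$, we have $1/W(s)=(1-s)/(1-s^m)$, and so
\[
\frac1{R(t)}=\frac1m\sum_{\zeta^m=1}(1-\zeta^{-1})e^{\zeta t}.
\]
The derivatives of this function span all the $e^{\zeta t}$ with $\zeta\ne1$. These $\zeta$ span a space of dimension $\varphi(m)$ over $\QQ$, where $\varphi$ is Euler's function, so the exponentials generate a field of transcendence degree $\varphi(m)$. By Lemma \ref{lem-ade}, every grammar for these permutations has at least $\varphi(m)$ variables.

Second, the growth conditions in Theorems \ref{thm-set} and \ref{thm-rat} cannot be relaxed to $O((1+\varepsilon)^n)$ for any fixed $\varepsilon>0$. The series $W(s)=(1-4s^m)^{-1/2}$ is irrational and has nonnegative integer coefficients of size $O(4^{n/m})$. Both $W(s)$ and $1/W(s)$ are algebraic, so their coefficient sequences have D-finite exponential generating functions, and $R(t)$ is D-algebraic. We do not know whether Theorem \ref{thm-rat} holds for every integer power series that is meromorphic in the unit disc.

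\begin{thebibliography}{99}

\bibitem{Alekseyev}
M.A. Alekseyev, On the number of permutations with bounded run lengths, arXiv:1205.4581.

\bibitem{BellChen}
J.P. Bell and S. Chen, Power series with coefficients from a finite set, J. Combin. Theory Ser. A 151 (2017), 241--253.

\bibitem{BNZ}
J.P. Bell, K.D. Nguyen and U. Zannier, D-finiteness, rationality, and height, Trans. Amer. Math. Soc. 373 (2020), 4889--4906.

\bibitem{BDR}
A. Bostan, L. Di Vizio and K. Raschel, Differential transcendence of Bell numbers and relatives: a Galois theoretic approach, arXiv:2012.15292.

\bibitem{Carlson}
F. Carlson, \"Uber Potenzreihen mit ganzzahligen Koeffizienten, Math. Z. 9 (1921), 1--13.

\bibitem{Chen}
W.Y.C. Chen, Context-free grammars, differential operators and formal power series, Theoret. Comput. Sci. 117 (1993), 113--129.

\bibitem{FS}
C.J. Fewster and D. Siemssen, Enumerating permutations by their run structure, arXiv:1403.1723.

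\bibitem{Fu}
A.M. Fu, A context-free grammar for peaks and double descents of permutations, Adv. in Appl. Math. 100 (2018), 179--196.

\bibitem{FuLi}
A.M. Fu and F.Z.K. Li, Joint distributions of permutation statistics and the parabolic cylinder functions, arXiv:1809.07465.

\bibitem{Gessel}
I.M. Gessel, Generating functions and enumeration of sequences, Ph.D. thesis, Massachusetts Institute of Technology, 1977.

\bibitem{Hurwitz}
A. Hurwitz, Sur le d\'eveloppement des fonctions satisfaisant \`a une \'equation diff\'erentielle alg\'ebrique, Ann. Sci. \'Ecole Norm. Sup. (3) 6 (1889), 327--332.

\bibitem{KR}
C. Krattenthaler and T. Rivoal, Arithmetic properties of the Taylor coefficients of differentially algebraic power series, arXiv:2502.09259.

\bibitem{LR}
L. Lipshitz and L.A. Rubel, A gap theorem for power series solutions of algebraic differential equations, Amer. J. Math. 108 (1986), 1193--1213.

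\bibitem{MV}
H.L. Montgomery and R.C. Vaughan, Multiplicative Number Theory I: Classical Theory, Cambridge University Press, 2007.

\bibitem{Pak}
I. Pak, Complexity problems in enumerative combinatorics, arXiv:1803.06636.

\bibitem{PA}
Pattern-avoiding permutations and differential transcendence, preprint, arXiv:2612.26140.

\bibitem{PZ}
A. Perelli and U. Zannier, On recurrent mod $p$ sequences, J. Reine Angew. Math. 348 (1984), 135--146.

\bibitem{Polya}
G. P\'olya, \"Uber gewisse notwendige Determinantenkriterien f\"ur die Fortsetzbarkeit einer Potenzreihe, Math. Ann. 99 (1928), 687--706.

\bibitem{SS}
Y. Sibuya and S. Sperber, Arithmetic properties of power series solutions of algebraic differential equations, Ann. of Math. 113 (1981), 111--157.

\bibitem{Zhuang}
Y. Zhuang, Counting permutations by runs, J. Combin. Theory Ser. A 142 (2016), 147--176.

\end{thebibliography}

\end{document}
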